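# Overdispersion and Spurious Dimensions in Gaussian Network Eigenmodels with a Spike-and-Slab Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenmodels with an ordered spike-and-slab prior are used to learn the dimension of a network's latent space; however, simulations suggest that they add dimensions when the edges vary more than the model allows. For the Gaussian eigenmodel with fixed dispersion, we determine how much overdispersion this takes and how many dimensions are added. Suppose that there are $n$ nodes and that the true variance is $1+\epsilon$ times the modeled one. First, we show that dimension selection has a sharp threshold at $\epsilon=4L/n$, where $L\asymp\log n$ is the prior's log penalty per dimension. Next, for $\epsilon=n^{-\alpha}$ with $1/4\le\alpha<1$, the posterior dimension is asymptotic to an explicit constant times $(n\epsilon)^{4/3}/(\log n)^{1/3}$ when the prior's truncation permits it. Lastly, for $0<\alpha<1/4$ and an untruncated prior, the posterior dimension divided by $n$ converges to $1-1/\lceil 1/(4\alpha)\rceil$. A vanishing error in the variance therefore produces about $n/2$, $2n/3$, $3n/4,\dots$ dimensions. These fractions are determined by Gauss quadrature for the semicircle law.

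*Keywords:* Model Misspecification; Model Selection; Network Latent Space Model; Random Matrix Theory.

## 1 Introduction

A network on $n$ nodes is recorded as a symmetric matrix $Y$ of edge variables. Latent space models explain the dependence among these variables by giving each node a position in a low-dimensional space. In the eigenmodel of Hoff (2008), the positions enter through a matrix $U\Lambda U^\top$, and the dimension is the number of non-zero entries of the diagonal matrix $\Lambda$. Analysts interpret this number, so it is important to know which features of the data it responds to.

Loyal and Chen (2023) placed the eigenmodel in a generalized linear framework and proposed a spike-and-slab Indian buffet process (SS-IBP) prior for $\Lambda$. For a correctly specified model with known dispersion and bounded eigenvalues, they proved that the posterior dimension is at most a constant multiple of the truth. Their supplement reports a different outcome under misspecification. A Poisson eigenmodel fitted to zero-inflated counts selected far too many dimensions, which they attributed to overdispersion. That experiment prompts two questions: (1) How much overdispersion does it take to create a spurious dimension? (2) How many spurious dimensions does a given amount create?

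Existing theory does not answer either question. Posterior consistency for the rank of a sparse factor model has been proved under correct specification (Gao and Zhou, 2015; Ohn et al., 2023). Studies of mismatched low-rank estimation fix the fitted rank and calculate the estimation error (Pourkamali and Macris, 2021; Barbier et al., 2022). Taing and Levin (2026) likewise take a wrong embedding dimension as given. The closest result in spirit is that of Cai et al. (2021), who showed that the posterior number of components in a finite mixture diverges under a fixed misspecification. It gives neither a threshold nor a rate.

We answer both questions, with exact leading constants, for the Gaussian eigenmodel with fixed dispersion. The posterior uses many weak dimensions to imitate the excess noise. Since the spectrum of that noise is a semicircle, and the prior penalizes every non-zero eigenvalue, the posterior seeks a distribution that has a large atom at zero and approximately the moments of a semicircle law. As the overdispersion grows, the data resolve more moments and the atom must shrink in discrete steps. To our knowledge, the resulting threshold, power law, and staircase are all new.

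Our proofs borrow several ideas. Moment matching and Gauss quadrature are established tools for scalar Gaussian mixtures (Wu and Verdú, 2010; Wu and Yang, 2020). Our upper bounds on marginal likelihoods use exponential martingales of matrix Brownian motion, as in Cabanal-Duvillard and Guionnet (2001). Our lower bounds change the drift of that motion, as in Guionnet and Zeitouni (2002), using discrete shifts similar to those of Altschuler and Chewi (2023). The first two of these works treat logarithmic asymptotics of order $n^2$, whereas our problem is decided at order $n\log n$ and below.

Section 2 describes the model. Section 3 calculates the prior cost of a dimension and treats the moment problem. Section 4 states the three main theorems, and Section 5 discusses their scope. All proofs are in the supplement.

## 2 Overdispersed Gaussian Network Eigenmodels

We write $\|X\|$ and $\|X\|_F$ for the operator and Frobenius norms of a matrix, $\|X\|_0$ for its number of non-zero entries, and $\mathrm{eig}(X)$ for its ordered eigenvalues. The semicircle law with variance $s$ is $\mathrm{sc}_s$. The set $\bar{\mathcal V}_{d,n}$ consists of the $n\times d$ matrices whose columns are orthonormal and sum to zero.

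### 2.1 Model Description

The fitted model is
$$
Y_{ij}=Y_{ji}\overset{\text{ind.}}{\sim}N\Big(\beta^\top(\mathbf z_i+\mathbf z_j)+[U\Lambda U^\top]_{ij},\ 1+\mathbb 1\{i=j\}\Big),\qquad 1\le i\le j\le n, \tag{1}
$$
where $U\in\bar{\mathcal V}_{d,n}$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. This is the Gaussian model of Loyal and Chen (2023) with unit dispersion and two conventions that make it rotationally invariant. The covariates are additive in the nodes, as are an intercept and the GDP term of a gravity model. In addition, self-loops have twice the variance of the other edges.

The data follow (1) with parameters $\{\beta_0,U_0,\Lambda_0\}$ of dimension $d_0$, except that every variance is multiplied by $1+\epsilon$. We call $\epsilon=\epsilon_n\in[0,1]$ the *overdispersion*. The mean is correctly specified.

### 2.2 Excess Noise as Latent Structure

Let $H\in\bar{\mathcal V}_{n-1,n}$, $N=n-1-d_0$, and $A=H^\top YH/\sqrt N$. Up to a constant, the log-likelihood of (1) is $-1/4$ times the squared Frobenius norm of the residual matrix. In the basis $[H,\mathbf 1_n/\sqrt n]$, the latent term lies in the $H$ block, where the covariate term vanishes. Under independent priors, the posterior of $(U,\Lambda)$ therefore depends only on $A$.

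Let $G$ be a symmetric matrix of order $n-1$ whose entries on and above the diagonal are independent $N(0,(1+\mathbb 1\{i=j\})/N)$ variables. The model says that the noise in $A$ is $G$. The true noise is
$$
\sqrt{1+\epsilon}\,G\overset{d}{=}\sqrt\epsilon\,G'+G,
$$
where $G'$ is an independent copy of $G$. The model can absorb $\sqrt\epsilon\,G'$ exactly by using all $n-1$ dimensions, or approximately by using fewer.

## 3 The Prior Cost of Imitating Noise

### 3.1 The Dimension Under the SS-IBP

We use the prior of Loyal and Chen (2023). The coefficients $\beta$ are Gaussian, and $U$ is uniform on $\bar{\mathcal V}_{d,n}$, which is the law produced by their QR construction. Independently,
$$
\lambda_h\mid\theta_h\overset{\text{ind.}}{\sim}\theta_h\,\mathrm{Laplace}(b)+(1-\theta_h)\delta_0,\qquad \theta_h=\nu_1\cdots\nu_h, \tag{2}
$$
where $\nu_1\sim\mathrm{Beta}(a,\kappa+1)$ and $\nu_2,\dots,\nu_d\sim\mathrm{Beta}(a,1)$ are independent. Following their recommendation, $a=1/d$ and $\kappa=d^{1+\delta}$ for a fixed $\delta>0$. Put
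$$
L=(2+\delta)\log d,\qquad \pi_k=\Pi(\|\Lambda\|_0=k).
$$

**Proposition 1 (Each Dimension Costs $L$).** *For all sufficiently large $d$ and $0\le k\le d$,*
$$
2^{-k-1}e^{-kL}\le\pi_k\le3e^{-kL}.
$$

### 3.2 A Moment Problem for the Semicircle Law

Unused dimensions correspond to an atom at zero in the fitted spectrum. The next proposition describes how large that atom can be. It is a form of the classical relation between maximal atoms and the Christoffel function (Akhiezer, 1965).

**Proposition 2 (The Largest Atom at Zero).** *Let $j\ge2$ be an integer.*

*(a) There is a polynomial $f\ge0$ of degree $4j-4$ with $f(0)=1$ and $\int f\,d\mathrm{sc}_1=1/j$.*

*(b) For each $\varrho\in(1-1/j,1)$, there is a bounded symmetric random variable $\xi$ with a bounded density such that $\varrho\,\mathbb E\xi^m=\int y^m\,d\mathrm{sc}_1$ for $1\le m\le4j-1$.*

Thus matching $4j-4$ moments limits the atom to $1/j$, while any smaller atom is compatible with $4j-1$ moments. The number $1/j$ is the central weight of the Gauss quadrature rule for $\mathrm{sc}_1$ with $2j-1$ nodes.

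## 4 Theoretical Results on Dimension Selection

Let $K=\|\Lambda\|_0-d_0$ be the number of spurious dimensions, and let $\mathbb E_0$ denote expectation under the overdispersed truth. All three theorems concern model (1) with prior (2) as $n\to\infty$, under the following requirements.

**Condition 1 (Truncation level).** $d=\min(\lceil n^\gamma\rceil,n-1)$ for a fixed $\gamma\in(0,1]$.

**Condition 2 (Slab scale).** $b\asymp\sqrt n$.

**Assumption 1 (Strong signal).** $d_0\ge0$ is fixed, $U_0\in\bar{\mathcal V}_{d_0,n}$, and $|\lambda_{0h}|\asymp n$ for $h\le d_0$.

Condition 2 includes the default $b=\sqrt{n/2}$ of Loyal and Chen (2023), and Assumption 1 is the scaling of their simulations. It makes $d_0$ easy to estimate: the number of eigenvalues of $A$ outside $[-3,3]$ is consistent for every $\epsilon\in[0,1]$. The posterior is much more sensitive.

**Theorem 1 (Dimension Selection Has a Sharp Threshold).** *Suppose that $n\epsilon/\log n\to c_0\in[0,\infty)$.*

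*(a) If $c_0<4(2+\delta)\gamma$, then $\mathbb E_0\,\Pi(K=0\mid Y)\to1$.*

*(b) If $c_0>4(2+\delta)\gamma$, then $\mathbb E_0\,\Pi(K\le k\mid Y)\to0$ for every fixed $k$.*

There are about $n^2/2$ dyads, so overdispersion of order $o(1/n)$ cannot be detected at all. Dimension selection fails only a logarithmic factor above this limit. Intuitively, a dimension with eigenvalue $u\sqrt n$ and $|u|<1$ raises the log marginal likelihood by about $n\epsilon u^2/4$, while $|u|>1$ predicts an outlying eigenvalue that is absent from the data. The largest gain equals the prior cost when $n\epsilon/4=L$.

The next theorem counts the spurious dimensions.

**Theorem 2 (The Dimension Follows a Four-Thirds Law).** *Let $\epsilon=n^{-\alpha}$ with $1/4\le\alpha<1$, and let $\gamma\ge4(1-\alpha)/3$. Define*
$$
k_n=\frac{(n\epsilon)^{4/3}}{2\big[\{(2+\delta)\gamma+(1-\alpha)/6\}\log n\big]^{1/3}}.
$$
*Then $\mathbb E_0\,\Pi(|K/k_n-1|>\eta\mid Y)\to0$ for every $\eta>0$.*

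The exponent reflects a fourth-moment error. When $k$ dimensions supply the missing variance, this error costs at least about $(n\epsilon)^4/(16k^2)$ in log marginal likelihood, which is balanced against a prior cost of order $k\log n$. For $\alpha<1/4$, the formula for $k_n$ exceeds $n$ and the behavior changes.

**Theorem 3 (The Dimension Follows a Staircase).** *Let $d=n-1$. If $\epsilon=n^{-\alpha}$ with $0<\alpha<1/4$, then for every $\eta>0$,*
$$
\mathbb E_0\,\Pi\left(\left|\frac Kn-\Big(1-\frac1{\lceil1/(4\alpha)\rceil}\Big)\right|>\eta\ \middle|\ Y\right)\to0.
$$
*If $\epsilon\in(0,1]$ is fixed, then $\mathbb E_0\,\Pi(K<(1-\eta)n\mid Y)\to0$ for every $\eta>0$.*

The first steps of the staircase are as follows, with the first column coming from Theorem 2.

| $\alpha$ | $[1/4,1)$ | $[1/8,1/4)$ | $[1/12,1/8)$ | $[1/16,1/12)$ |
|---|---|---|---|---|
| Limit of $K/n$ | $0$ | $1/2$ | $2/3$ | $3/4$ |

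The data enforce the $m$-th semicircle moment when $n^2\epsilon^m$ is polynomially larger than $n$, that is, when $m<1/\alpha$. Proposition 2 converts these constraints into a dimension. In practice, the theorems show that tuning $\delta$ offers little protection. It changes only the constants in Theorems 1 and 2 and has no effect on the limits in Theorem 3.

## 5 Discussion

We have shown that a spike-and-slab posterior converts small errors in the edge variance into many latent dimensions, even when the true dimension is evident from the spectrum. This supports the practice of estimating a dispersion parameter, as Loyal and Chen (2023) do when the edge distribution has one. With a free dispersion, the Gaussian model would be correctly specified for the data considered here.

Our proofs use rotational invariance, so they do not cover Poisson edges or general dyadic covariates. The Poisson case is of particular interest because its dispersion is fixed by the family. We also do not determine the dimension at the critical value in Theorem 1, or its growth rate above that value when $n\epsilon=n^{o(1)}$.

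---

# Supplementary Material

## A Proofs of Main Results

Section A.1 proves the propositions, Section A.2 proves the theorems, and Section A.3 supplies three auxiliary lemmas.

Throughout, $r=d_0$, $x=N\epsilon$, and $R=\log N$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. We abbreviate "with probability tending to one" as w.h.p., and call a quantity *negligible* if it is at most $e^{-cNR^2}$.

Matrices of order $N+r$ are split into blocks of orders $r$ and $N$. Then $W=G_{22}$ belongs to the Gaussian orthogonal ensemble. We use the standard facts that $\|G\|\to2$ in probability and that $\mathbb P(\|G\|>R)$ is negligible (Anderson et al., 2010).

For $u\in\mathbb R^k$, let $\mu_u$ be the empirical law of $(u,0)\in\mathbb R^N$. Write $\Delta_m(\mu,\mu')=\int y^m\,d(\mu'-\mu)$. Let $\Gamma_s(\mu)\in\mathbb R^N$ list the $(l-1/2)/N$ quantiles of the free convolution $\mu\boxplus\mathrm{sc}_s$, for $l=1,\dots,N$.

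We rely on three published results.

**(F1) Rigidity** (Lee et al., 2016, Section 3). Fix $s,c,\eta>0$. If $\|u\|_\infty\le N^{-c}$, then w.h.p.
$$
\|\mathrm{eig}(\mathrm{diag}(u,0)+\sqrt sW)-\Gamma_s(\mu_u)\|_2\le N^{\eta-1/2}.
$$
Their Assumptions 2.2 and 2.3 hold with limiting measure $\delta_0$. The statement holds along every such sequence of vectors $u$, so it is uniform in $u$.

**(F2) Outliers** (Capitaine et al., 2009). For fixed $u>1$ and a unit vector $e$, the largest eigenvalue of $uee^\top+W$ converges in probability to $u+1/u$.

**(F3) Contiguity** (Baik and Lee, 2016; Johnstone and Onatski, 2020). Fix $u\in(0,1)$ and let $e$ be uniform on the sphere. Under the law of $W$, the log-likelihood ratio of $uee^\top+W$ against $W$ converges to $N(-v/2,v)$, where $v=-\frac12\log(1-u^2)$. By Le Cam's first lemma, the two laws are mutually contiguous. This extends to sequences $u_N\in[0,u]$, since the randomization $X\mapsto\varrho X+\sqrt{1-\varrho^2}\,W'$ preserves the law of $W$ and multiplies the spike by $\varrho$.

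### A.1 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $k\ge1$ and $h_1<\dots<h_k$. Set $g_1=h_1-1$ and $g_i=h_i-h_{i-1}$ for $i\ge2$. Independence gives
$$
\mathbb E\prod_{i=1}^k\theta_{h_i}=\mathbb E(\nu_1^k)\prod_{i=1}^k\Big(\frac a{a+k-i+1}\Big)^{g_i}.
$$
For $h_i=i$, this equals $e_k=a^k/\prod_{l=1}^k(a+\kappa+l)$. Summing the geometric series over the gaps yields
$$
\Pi(\|\Lambda\|_0\ge k)\le e_k\prod_{l=1}^k(1+a/l)\le3(a/\kappa)^k=3e^{-kL}.
$$
In particular, $\pi_0\to1$. For the lower bound, $\mathbb E(\sum_{h>k}\theta_h\mid\nu_{1:k})\le a$. The probability that exactly the first $k$ coordinates are non-zero is therefore at least $(1-a)e_k$, which exceeds $\frac12\{a/(2\kappa)\}^k$ for large $d$. ∎

*Proof of Proposition 2.* The orthonormal polynomials of $\mathrm{sc}_1$ satisfy $P_i(2\cos\vartheta)=\sin\{(i+1)\vartheta\}/\sin\vartheta$. Hence $P_i(0)^2$ is one for even $i$ and zero for odd $i$. Part (a) holds with $f=\{j^{-1}\sum_{i\le2j-2}P_i(0)P_i\}^2$.

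For (b), the Cauchy–Schwarz inequality gives $g(0)^2\le j\int g^2\,d\mathrm{sc}_1$ when $\deg g\le2j-1$. On polynomials of degree at most $4j-2$, the functional
$$
\mathcal L(g)=\varrho^{-1}\Big\{\int g\,d\mathrm{sc}_1-(1-\varrho)g(0)\Big\}
$$
is therefore strictly positive on non-zero squares, and $\mathcal L(1)=1$.

Let $T_\sigma$ denote convolution with the uniform law on $[-\sigma,\sigma]$. On this space of polynomials, $T_\sigma$ tends to the identity as $\sigma\to0$. Thus $\mathcal L\circ T_\sigma^{-1}$ is also strictly positive on non-zero squares for small $\sigma$. By the solution of the truncated Hamburger moment problem, it is integration against a finitely supported probability measure.

Convolve that measure with the uniform law and symmetrize. The resulting law is compactly supported and has a bounded density. It represents $\mathcal L$, because $\mathcal L$ vanishes on odd polynomials, and its moment of order $4j-1$ is zero. ∎

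### A.2 Proofs of Theorems 1, 2, and 3

For a vector $t$, let $S_t=O\,\mathrm{diag}(t,0)\,O^\top$, where $O$ is a Haar orthogonal matrix of order $N+r$. Let $Q_t$ and $q_t$ be the law and density of $S_t+G$. Let $\psi$ be the $\mathrm{Laplace}(b/\sqrt N)$ density, extended to vectors as a product. Then
$$
\Pi(K=k\mid Y)\propto\pi_{r+k}\,m_k(A),\qquad m_k=\int_{\mathbb R^{r+k}}q_t\,\psi(t)\,dt.
$$
Put $\zeta=(\lambda_{01},\dots,\lambda_{0r})/\sqrt N$ and $w=\psi(\zeta)$, so that $e^{-C\sqrt N}\le w\le C$. Each $m_k$ depends only on eigenvalues. We may therefore take $A=S_\zeta+\sqrt{1+\epsilon}\,G$, whose law and density we call $P$ and $p$.

**Upper bounds on marginal likelihoods.** The *bulk* of a matrix consists of its $N$ eigenvalues of smallest modulus. Fix an integer $M\ge4$. Let $\mathcal E$ be the event that $\|\mathrm{eig}(A)-\mathrm{eig}(S_\zeta)\|_\infty\le3$ and
$$
\Big|\sum_{y\in\mathrm{bulk}(A)}y^m-N\int y^m\,d\mathrm{sc}_{1+\epsilon}\Big|\le R^{C_0},\qquad m\le M.
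$$
For large $C_0$, Weyl's inequality and Lemmas 3 and 4 give $P(\mathcal E)\to1$. We will apply Markov's inequality to
$$
\mathbb E_P(\mathbb 1_{\mathcal E}\,m_k/p)=\int Q_t(\mathcal E)\,\psi(t)\,dt. \tag{3}
$$

Call $t$ *regular* if a permutation puts it in the form $(v,u)$ with $\|v-\zeta\|_\infty\le2R$ and $\|u\|_\infty\le2R$. There are at most $n^r$ choices of the coordinates forming $v$, and the logarithm of the Laplace density is Lipschitz. Using also the volume of a Euclidean ball, we obtain
$$
\int_{\text{regular}}\psi\le wN^C,\qquad
\int_{\text{regular},\ \|u\|_2^2\le2x}\psi\le wN^C(Cx/k)^{k/2}\quad(k\ge1). \tag{4}
$$

**Lemma 1.** *The following hold uniformly in $t$.*

*(a) If $t$ is not regular, then $Q_t(\mathcal E)$ is negligible.*

*(b) If $t$ is regular and $N|\Delta_m(\mu_u,\mathrm{sc}_\epsilon)|\ge y\ge R^C$ for some $m\le M$, then $Q_t(\mathcal E)$ is at most $e^{-y^2/R^C}$ plus a negligible term.*

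*(c) Fix $\eta>0$. If $\epsilon\le N^{-1/4}$, $t$ is regular, and $\|u\|_2^2\le2x$, then up to a negligible term,*
$$
Q_t(\mathcal E)\le\exp\Big\{-\frac{(\|u\|_4^4-2N\epsilon^2-R^C)_+^2}{16+\eta}\Big\}.
$$

*Proof.* Take $A=\mathrm{diag}(t,0)+G$ and discard the event $\|G\|>R$. If $A\in\mathcal E$, then $\|\mathrm{eig}(S_t)-\mathrm{eig}(S_\zeta)\|_\infty\le R+3$, which proves (a). For regular $t$, put $X=\mathrm{diag}(u,0)+W$. By Lemma 3, $A\in\mathcal E$ implies
$$
\Big|\mathrm{tr}X^m-N\int y^m\,d\mathrm{sc}_{1+\epsilon}\Big|\le2R^{C_0},\qquad m\le M. \tag{5}
$$

Free cumulants add under $\boxplus$, so the first $M$ moments of a measure $\mu$ are fixed polynomials in those of $\mu\boxplus\mathrm{sc}_1$. All moments involved are bounded by $R^C$. The hypothesis of (b) thus gives $N|\Delta_l(\mu_u\boxplus\mathrm{sc}_1,\mathrm{sc}_{1+\epsilon})|\ge y/R^{C'}$ for some $l\le M$ and a constant $C'$. Lemma 4 now bounds the probability of (5), proving (b).

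For (c), let $W_s$ be a symmetric matrix Brownian motion with $W_1=W$. Define
$$
X_s=\mathrm{diag}(u,0)+W_s,\qquad F_s=\mathrm{tr}(X_s^4-4sX_s^2+2s^2I).
$$
Then $F_0=\|u\|_4^4$, while (5) implies $F_1\le2N\epsilon^2+10R^{C_0}$. Itô's formula gives
$$
dF_s=4\,\mathrm{tr}\{(X_s^3-2sX_s)\,dW_s\}+\Big\{\frac6N\mathrm{tr}X_s^2+\frac2N(\mathrm{tr}X_s)^2-4s\Big\}ds.
$$
The drift integrates to at least $-2$. With $f_s(y)=(y^3-2sy)^2$, the martingale part has quadratic variation $32\int_0^1N^{-1}\mathrm{tr}f_s(X_s)\,ds$.

We show that this is at most $8+\eta/2$ outside a negligible event. By Lévy's maximal inequality, we may assume that $\sup_{s\le1}\|W_s\|\le R$. Replacing $X_s$ by $W_s$ then changes the integrand by at most $CR^5\|u\|_2/\sqrt N=o(1)$.

Since $\int f_s\,d\mathrm{sc}_s=s^3$, Lemma 4 shows that $N^{-1}\mathrm{tr}f_s(W_s)>s^3+\eta/100$ has negligible probability, uniformly in $s$. By Markov's inequality, the set of such $s$ has measure at most $R^{-7}$ outside a negligible event. The integrand is at most $CR^6$ and $32\int_0^1s^3\,ds=8$, so the bound on the quadratic variation follows. The exponential martingale inequality gives (c). ∎

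**Lower bounds on marginal likelihoods.** Let $\xi_1,\dots,\xi_k$ be independent copies of a fixed bounded random variable with a bounded density. Let $u=\tau(\xi_1,\dots,\xi_k)$ with $0<\tau\le1$, and let $v$ be independently uniform on $\zeta+[-N^{-1/2},N^{-1/2}]^r$. Comparing the density of $(v,u)$ with $\psi$ gives
$$
m_k\ge wN^{-C}(c\tau)^k\,\bar q, \tag{6}
$$
where $\bar q$ is the density of $S_{(v,u)}+G$.

A crude comparison of $\bar q$ with $p$ uses the Kullback–Leibler divergence. For any coupling of symmetric matrices $S,S'$ independent of $G$, and $1\le\sigma^2\le2$, convexity gives
$$
\mathrm{KL}(S+\sigma G\,\|\,S'+G)\le CN^2(\sigma^2-1)^2+\tfrac N4\,\mathbb E\|S-S'\|_F^2. \tag{7}
$$
Moreover, $P\{\log(p/\bar q)>y\}\le\{\mathrm{KL}(p\|\bar q)+1\}/y$ for $y>0$. The next lemma gives a finer comparison.

**Lemma 2.** *Fix $J\ge1$, let $s_i=i/(J+1)$, and suppose that $\epsilon\le N^{-c}$. For $0\le i<J$, let $(v^i,u^i)$ be independent, possibly random, vectors with $\|v^i-\zeta\|_\infty\le N^{-1/2}$ and $\|u^i\|_\infty\le N^{-c}$. Put $\mu_i=\mu_{u^i}$ for $i<J$ and $\mu_J=\mathrm{sc}_\epsilon$. Suppose that deterministic numbers $D_i\ge N^c$ satisfy, w.h.p.,*
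$$
\sqrt N\,\|\Gamma_{s_i}(\mu_i)-\Gamma_{s_i}(\mu_{i-1})\|_2\le D_i,\qquad1\le i\le J.
$$
*Let $\bar q$ be the density of $S_{(v^0,u^0)}+G$, and let $D=\frac{J+1}4\sum_iD_i^2$. Then, for each $\eta>0$, $\log(p/\bar q)\le(1+\eta)D$ w.h.p. under $P$.*

*Proof.* Set $\Sigma_i=S_{(v^i,u^i)}$ for $i<J$ and $\Sigma_J=S_\zeta+\sqrt\epsilon\,G'$. Fix $s,\eta'>0$. By Lemma 3 and (F1), $\mathrm{eig}(\Sigma_i+\sqrt sG)$ is w.h.p. within Euclidean distance $N^{\eta'-1/2}$ of the sorted concatenation of $\zeta$ and $\Gamma_s(\mu_i)$. For $i=J$, this uses (F1) with $u=0$ and rescaling. Hence independent copies of $\mathrm{eig}(\Sigma_{i-1}+\sqrt{s_i}G)$ and $\mathrm{eig}(\Sigma_i+\sqrt{s_i}G)$ are w.h.p. within $(1+o(1))D_i/\sqrt N$ of each other.

Let $G_0,\dots,G_J$ be independent copies of $G$, and start from $X_1=\Sigma_0+\sqrt{s_1}G_0$. At step $i$, draw an independent copy $e_i$ of $\mathrm{eig}(\Sigma_i+\sqrt{s_i}G)$. Let $X_i'$ have the ordered eigenvectors of $X_i$ and the eigenvalues $e_i$, and set
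$$
X_{i+1}=X_i'+G_i/\sqrt{J+1}.
$$
Orthogonal invariance and induction show that $X_{i+1}$ has the law of $\Sigma_i+\sqrt{s_{i+1}}G$. In particular, $X_{J+1}$ has law $P$.

Compare this with the process that draws $X_1$ and the $e_i$ in the same way but sets $X_{i+1}=X_i+G_i/\sqrt{J+1}$. Its endpoint has density $\bar q$. Under the first process, the log-likelihood ratio of the two complete records is
$$
\mathcal Z=\sum_{i=1}^J\Big[\frac{N\sqrt{J+1}}2\,\mathrm{tr}\{(X_i'-X_i)G_i\}+\frac{N(J+1)}4\|X_i'-X_i\|_F^2\Big].
$$
The second terms sum to at most $(1+o(1))D$ w.h.p. Each first term is conditionally a centered Gaussian whose variance is twice the corresponding second term. Thus $\mathcal Z\le(1+\eta/2)D$ w.h.p.

The set $\mathcal B=\{p>e^{(1+\eta)D}\bar q\}$ has $\bar q$-probability at most $e^{-(1+\eta)D}$. Changing measure gives $P(\mathcal B)\le o(1)+e^{-\eta D/2}\to0$. ∎

*Proof of Theorem 1.* Here $x=O(R)$. Taking $k=0$ in (6) and applying (7) gives $m_0/p\ge wN^{-C}e^{-R^3}$ w.h.p. By (3), (4), Lemma 1(a), and Proposition 1, the posterior probability of $\{K<0\}\cup\{K>R^3\}$ tends to zero. It remains to compare the dimensions $0\le k\le R^3$.

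Let $\sigma^2=1+\epsilon$, $B=A/\sigma$, $\zeta'=\zeta/\sigma$, and let $\tilde\psi$ be the density of $t/\sigma$ when $t\sim\psi$. Then $B\sim Q_{\zeta'}$ and $\|\zeta'-\zeta\|_\infty=o(1)$. The density $\varphi$ of $G$ satisfies $\varphi(\sigma X)=\varphi(X)e^{-x\|X\|_F^2/4}$. Changing variables therefore gives $m_k(A)/m_0(A)=Z_k/Z_0$, where
$$
Z_k=\frac{N^{r/2}}{w\,q_{\zeta'}(B)}\int_{\mathbb R^{r+k}}\mathbb E_O\big\{\varphi(B-S_t)\,e^{xV/4}\big\}\tilde\psi(t)\,dt,
$$
$$
V=\sum_{y\in\mathrm{bulk}(B)}y^2+2r-\|B-S_t\|_F^2.
$$
We claim that for every $\eta>0$, each of the following holds w.h.p.:
$$
\log Z_k\le kx/4+\eta(k+1)R\quad\text{for all }0\le k\le R^3, \tag{8}
$$
$$
\log Z_k\ge kx/4-\eta R\quad\text{for any fixed }k\ge0. \tag{9}
$$

Both claims use the behavior of $V$ when $B=S_t+G$, with $t=(v,u)$ regular and $k\le R^3$. In the eigenbasis of $S_t$ and on $\{\|G\|\le R\}$, Lemma 3 gives
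$$
V=\|u\|_2^2+2\sum_hu_hW_{hh}+2(r-\|G_{12}\|_F^2)-\|G_{11}\|_F^2+O(R^3/\sqrt N).
$$
Gaussian and chi-squared tail bounds then yield
$$
\mathbb P\big(|V-\|u\|_2^2|>\eta\big)\le e^{-N^c}. \tag{10}
$$

To prove (8), take $\eta$ small and define $\eta'>0$ by $2+2\eta'=1+\eta+(1+\eta)^{-1}$. Let $\mathcal E'$ be the event that the bulk of $B$ lies in $[-2-\eta',2+\eta']$ and that its other eigenvalues match the entries of $\zeta'$ to within $N^{\eta-1/2}$. By Lemma 3, $Q_{\zeta'}(\mathcal E')\to1$. On $\mathcal E'$, the Eckart–Young theorem gives $V\le9k+2r$, so $e^{xV/4}\le e^{CR^4}$. Also,
$$
\mathbb E(\mathbb 1_{\mathcal E'}Z_k)=\frac{N^{r/2}}w\int\mathbb E_t(\mathbb 1_{\mathcal E'}e^{xV/4})\,\tilde\psi(t)\,dt,
$$
where $\mathbb E_t$ refers to $B=S_t+G$. We split this integral into three parts.

1. For irregular $t$, $Q_t(\mathcal E')$ is negligible by Weyl's inequality. These $t$ contribute $o(1)$.

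2. Consider regular $t$ for which either $\|u\|_\infty>1+\eta$, or no permutation of $v$ is within $2N^{\eta-1/2}$ of $\zeta'$ in every coordinate. In the first case, keep one coordinate with $|u_h|>1+\eta$ and delete the rows and columns of $\mathrm{diag}(u,0)+W$ belonging to the other $k-1$. By (F2), monotonicity in the spike, and Gaussian concentration, the resulting submatrix has norm above $2+3\eta'/2$ except with probability $e^{-cN}$. In the second case, use the Gaussian tail of $G_{11}$. In both cases, Lemma 3 gives $Q_t(\mathcal E')\le e^{-N^c}$. Their $\tilde\psi$-mass is at most $wN^C$, so these $t$ also contribute $o(1)$.

3. The remaining $t$ have $\tilde\psi$-mass at most $CR^{3r}wN^{r\eta-r/2}$, and they satisfy $\|u\|_2^2\le k(1+\eta)^2$.

Applying (10) to the third part gives $\mathbb E(\mathbb 1_{\mathcal E'}Z_k)\le\exp\{kx/4+C_1\eta(k+1)R\}$, where $C_1$ does not depend on $\eta$. Markov's inequality and a union bound prove (8), after decreasing $\eta$.

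To prove (9), let $v$ be uniform on $\zeta'+[-N^{-1/2},N^{-1/2}]^r$, and let $u$ be independently uniform on $[1-2\eta,1-\eta]^k$. Let $\tilde Q$ and $\tilde q$ be the law and density of $B=S_{(v,u)}+G$. Comparing prior densities gives
$$
Z_k\ge c\,\frac{\tilde q(B)}{q_{\zeta'}(B)}\,\tilde{\mathbb E}(e^{xV/4}\mid B). \tag{11}
$$
Under $\tilde Q$, the density ratio exceeds $N^{-\eta}$ w.h.p. By (10), the conditional expectation exceeds $\frac12\exp[x\{k(1-2\eta)^2-\eta\}/4]$ w.h.p. It suffices to transfer these statements to $Q_{\zeta'}$ by contiguity.

Take any deterministic sequence $(v,u)$ in the support. Replacing $\zeta'$ by $v$ is a Gaussian mean shift of bounded standardized length, which preserves contiguity. Now add $u_1,\dots,u_k$ one at a time, each in a uniform direction in the kernel of the current signal. Each addition changes only the block on that kernel, where (F3) applies. Haar conjugation preserves contiguity, so $Q_{\zeta'}$ is contiguous to $Q_{(v,u)}$.

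For any event, some point of the support gives it probability no larger than $\tilde Q$ does. Hence $Q_{\zeta'}$ is contiguous to $\tilde Q$, and (11) proves (9), after decreasing $\eta$.

In case (a), $x/4\le L-cR$. By (8), (9), and Proposition 1, w.h.p.
$$
\sum_{1\le k\le R^3}\frac{\pi_{r+k}Z_k}{\pi_rZ_0}\le C\sum_{k\ge1}e^{-k(c-3\eta)R},
$$
which tends to zero for small $\eta$. In case (b), $x/4\ge L+cR$. The same bounds show that the posterior odds of $K=k+1$ against $K=k$ diverge for each fixed $k\ge0$. ∎

*Proof of Theorem 2.* Put $L'=L+\frac16\log x$ and $k_*=x^{4/3}/(2L'^{1/3})$. Then $k_*\sim k_n$, $k_*=o(d)$, and
$$
\frac{x^4}{16k_*^2}=\frac{k_*L'}2,\qquad L+\frac12\log\frac{k_*}x=(1+o(1))L'. \tag{12}
$$

We first bound the posterior's normalizing constant from below. Let $k=\lceil k_*\rceil$ and $\tau=\sqrt{x/k}\le N^{-c}$. Construct $(v^0,u^0)$ as in (6) from a symmetric $\xi$ with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le1+\eta$. Fix $J$, and define
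$$
T=\mathbb E(\xi^4)\frac{x^2}k,\qquad \phi_i=1-\frac{s_1^3+\dots+s_i^3}{s_1^3+\dots+s_J^3},\qquad0\le i\le J.
$$
For $0<i<J$, let $k_i$ be an even integer nearest to $x^2/(T\phi_i)$. Let $v^i=\zeta$, and let $u^i$ contain $k_i/2$ copies of each of $\pm\sqrt{x/k_i}$.

For the measures $\mu_i$ of Lemma 2, the first four moments multiplied by $N$ equal
$$
(0,\ x,\ 0,\ T\phi_i)+o_P(T).
$$
Indeed, $T\asymp x^{2/3}R^{1/3}$, the sampling errors for $i=0$ are $O_P(\sqrt x)$, and the fourth entry for $i=J$ is $2x^2/N=o(T)$. All the measures are supported in $[-C\tau,C\tau]$, so $N|\Delta_m(\mu_{i-1},\mu_i)|\le CT(C\tau)^{m-4}$ for $m\ge5$. Since $\int(y^3-2y)^2\,d\mathrm{sc}_1=1$, Lemma 5 shows that Lemma 2 applies with
$$
D_i=(1+\eta)\frac{T(\phi_{i-1}-\phi_i)}{4s_i^{3/2}},\qquad
D=(1+\eta)^2\,\frac{T^2}{64}\,\frac{J+1}{\sum_is_i^3}.
$$
The last ratio tends to $4$ as $J\to\infty$. Combining this with (6), (12), and Proposition 1, we find that for every $\eta_1>0$, w.h.p.
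$$
\pi_{r+k}\,m_k/p\ge w\exp\{-(3/2+\eta_1)k_*L'\}. \tag{13}
$$

We now bound (3) from above. Negligible terms are smaller than $we^{-3k_*L'}$, which disposes of irregular $t$ and hence of $k<0$. Choose $C_2$ with $C_2L\ge2L'$. For $k>C_2k_*$, Proposition 1 and (4) bound $\pi_{r+k}$ times (3) by $wN^Ce^{-2k_*L'}$.

Suppose that $0\le k\le C_2k_*$. If $|\|u\|_2^2-x|\ge x^{3/4}$, then Lemma 1(b) bounds $Q_t(\mathcal E)$ by $e^{-3k_*L'}$ for large $n$. Otherwise $k\ge1$, and the Cauchy–Schwarz inequality gives
$$
\|u\|_4^4\ge(1-o(1))x^2/k\gg N\epsilon^2+R^C.
$$
Write $k=\ell k_*$. Lemma 1(c), (4), and (12) then give, uniformly in $k\ge0$,
$$
\mathbb E_P(\mathbb 1_{\mathcal E}\pi_{r+k}m_k/p)\le w\exp\Big[-k_*L'\Big\{\min\Big(2,\ \ell+\frac{1-\eta}{2\ell^2}\Big)-o(1)\Big\}\Big].
$$
The function $\ell+1/(2\ell^2)$ has its unique minimum $3/2$ at $\ell=1$. Outside any fixed neighborhood of $1$, the minimum in the display therefore exceeds $3/2$ by a positive constant when $\eta$ is small. Summing over at most $n$ values of $k$, applying Markov's inequality, and dividing by (13) completes the proof. ∎

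*Proof of Theorem 3.* First let $\epsilon=n^{-\alpha}$ and $j=\lceil1/(4\alpha)\rceil$, so that
$$
(4j-4)\alpha<1\le4j\alpha.
$$
Take $M=4j$ and $0<\eta<1/j$, and put $L''=L+\frac12\log(1/\epsilon)$.

Let $\varrho=1-1/j+\eta/2$, and take $\xi$ from Proposition 2(b). Use (6) with $k=\lceil\varrho N\rceil$ and $\tau=\sqrt\epsilon$. For $m<4j$, we have $N\Delta_m(\mu_u,\mathrm{sc}_\epsilon)=O_P(\sqrt{N\epsilon})$. For $m\ge4j$, we have $|\Delta_m(\mu_u,\mathrm{sc}_\epsilon)|\le(C\sqrt\epsilon)^m$. Since $N\epsilon^{2j}\le\sqrt N$, Lemma 5 shows that Lemma 2 applies with $J=1$ and $D_1=C\sqrt N$. Therefore, w.h.p.
$$
\pi_{r+k}\,m_k/p\ge\exp(-\varrho NL''-CN). \tag{14}
$$

Suppose that $k\le(1-1/j-\eta)N$ and that $t$ is regular. Then $\mu_u$ has mass at least $1/j+\eta$ at zero. The polynomial in Proposition 2(a) satisfies
$$
\int f(y/\sqrt\epsilon)\,d(\mu_u-\mathrm{sc}_\epsilon)\ge\eta.
$$
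Consequently, for some $1\le m\le4j-4$,
$$
N|\Delta_m(\mu_u,\mathrm{sc}_\epsilon)|\ge cN\epsilon^{2j-2}\ge N^{1/2+c}. \tag{15}
$$
By Lemma 1(a) and (b), expression (3) is negligible for all these $k$.

Suppose instead that $k\ge(1-1/j+\eta)N$. Since $x\ge N^{1/2+c}$, Lemma 1(b) makes the contribution of $\|u\|_2^2>2x$ negligible. By (4) and Proposition 1,
$$
\mathbb E_P(\mathbb 1_{\mathcal E}\pi_{r+k}m_k/p)\le\exp(-kL''+CN).
$$
As $L''\asymp R$, the sum of the bounds over both ranges of $k$ is of smaller order than the right side of (14). Markov's inequality proves the first assertion.

Now let $\epsilon$ be fixed. Then (15) holds for every fixed $j$, so (3) is negligible for $k\le(1-\eta)N$, whatever the fixed $\eta>0$. It suffices to show that $m_N/p\ge e^{-CNR}$ w.h.p., because $\pi_{r+N}\ge e^{-CNR}$.

Put $\Sigma=S_\zeta+\sqrt\epsilon\,G'$, and let $t$ be uniform on the cube of half-width $N^{-1/2}$ about $\mathbb E\,\mathrm{eig}(\Sigma)$. Since $\|t\|_1\le CN$, the density $\bar q$ of $S_t+G$ satisfies $m_N\ge e^{-CNR}\bar q$. By the Gaussian Poincaré inequality, each eigenvalue of $\Sigma$ has variance at most $2/N$. Coupling $S_t$ and $\Sigma$ through common eigenvectors gives $\mathbb E\|\Sigma-S_t\|_F^2\le C$. Equation (7) with $\sigma=1$ yields $\mathrm{KL}(p\|\bar q)\le CN$, so $\bar q/p\ge e^{-NR}$ w.h.p. ∎

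### A.3 Auxiliary Lemmas

**Lemma 3.** *Let $v\in\mathbb R^r$ satisfy $\min_h|v_h|\ge c\sqrt N$, and let $E$ be symmetric of order $N+r$. Then*
$$
\big\|\mathrm{eig}\{\mathrm{diag}(v,0)+E\}-\mathrm{eig}\{(\mathrm{diag}(v)+E_{11})\oplus E_{22}\}\big\|_1\le C\|E\|^2/\sqrt N.
$$

*Proof.* Write $V_0=\mathrm{diag}(v,0)$. Let $\Omega$ be skew-symmetric with zero diagonal blocks and $\Omega_{12}=\mathrm{diag}(v)^{-1}E_{12}$. It has rank at most $2r$, so its nuclear norm satisfies $\|\Omega\|_*\le C\|E\|/\sqrt N$. The commutator $[\Omega,V_0]$ is minus the off-diagonal block part of $E$. Since $e^{s\Omega}$ is orthogonal, Taylor's formula gives
$$
\|e^\Omega(V_0+E)e^{-\Omega}-(V_0+[\Omega,V_0]+E)\|_*\le\tfrac12\|[\Omega,[\Omega,V_0]]\|_*+\|[\Omega,E]\|_*\le3\|\Omega\|_*\|E\|.
$$
The result follows from the Lidskii–Mirsky inequality $\|\mathrm{eig}(X)-\mathrm{eig}(X')\|_1\le\|X-X'\|_*$. ∎

**Lemma 4.** *Fix $M$. Uniformly in $\|u\|_\infty\le2R$, $0\le s\le2$, $m\le M$, and $y\ge R^C$,*
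$$
\mathbb P\Big(\Big|\mathrm{tr}\{\mathrm{diag}(u,0)+\sqrt sW\}^m-N\int a^m\,d(\mu_u\boxplus\mathrm{sc}_s)(a)\Big|>y\Big)\le2e^{-y^2/R^C}+e^{-cNR^2}.
$$

*Proof.* Expand the expected trace by Wick's formula. The non-crossing, untwisted pairings sum to $N$ times the moment of $\mu_u\boxplus\mathrm{sc}_s$. Every other term loses a factor of $N$ and is $O(R^m)$.

Let $f(a)=a^m$ on $[-4R,4R]$, extended continuously by constants. Replacing the power by $f$ leaves the trace unchanged on $\{\|W\|\le R\}$ and changes its expectation by $o(1)$. By the Hoffman–Wielandt inequality, the modified trace is a $CR^{m-1}$-Lipschitz function of the standardized entries of $W$. Gaussian concentration completes the proof. ∎

**Lemma 5.** *Fix $s>0$. Let $\mu_0$ and $\mu_1$ be probability measures on $[-\tau,\tau]$, with $\tau$ sufficiently small, and put $\Delta_m=\Delta_m(\mu_0,\mu_1)$. Let $y_0$, $y_1$, and $y_*$ be the quantile functions of $\mu_0\boxplus\mathrm{sc}_s$, $\mu_1\boxplus\mathrm{sc}_s$, and $\mathrm{sc}_1$. Then, uniformly on $(0,1)$,*
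$$
\Big|y_1-y_0-\frac{\Delta_4}{4s^{3/2}}(y_*^3-2y_*)\Big|\le C\tau|\Delta_4|+\sum_{m\ne4}C^m|\Delta_m|.
$$

*Proof.* For $0\le\ell\le1$, let $\mu_\ell=(1-\ell)\mu_0+\ell\mu_1$ and $g_\ell(\omega)=\int(\omega-a)^{-1}d\mu_\ell(a)$. We use the following description from Biane (1997). The equation $z=\omega+sg_\ell(\omega)$ defines an analytic map $\omega=\omega_\ell(z)$ of the upper half-plane into itself, which extends continuously to $\mathbb R$. The measure $\mu_\ell\boxplus\mathrm{sc}_s$ has Cauchy transform $g_\ell(\omega)$ and density $\mathrm{Im}\,\omega/(\pi s)$. The set where this density is positive is homeomorphic to $\{a':\int(a'-a)^{-2}d\mu_\ell(a)>1/s\}$.

For small $\tau$, the latter set is a single interval. Where the density is positive, taking imaginary parts in the defining equation gives $\int|\omega-a|^{-2}d\mu_\ell(a)=1/s$. It follows that $||\omega|-\sqrt s|\le\tau$ and $\mathrm{Re}\{1+sg_\ell'(\omega)\}>0$. By the implicit function theorem, $\omega$ is smooth there in $(\ell,z)$.

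Next,
$$
\int\log(z-a)\,d(\mu_\ell\boxplus\mathrm{sc}_s)(a)=\int\log(\omega-a)\,d\mu_\ell(a)+\frac{(z-\omega)^2}{2s},
$$
because the two sides have the same derivative in $z$ and their difference vanishes at infinity. The right side is stationary in $\omega$, so its derivative in $\ell$ is $-\sum_{m\ge1}\Delta_m\omega^{-m}/m$. On the real line, the imaginary part of the left side is $\pi$ times the survival function.

Let $y_\ell$ be the quantile function of $\mu_\ell\boxplus\mathrm{sc}_s$, and write $\omega_\ell(y_\ell)=|\omega|e^{i\vartheta}$. Implicit differentiation gives
$$
\partial_\ell y_\ell=s\sum_{m\ge1}\frac{\Delta_m}m\,|\omega|^{-m-1}\,\frac{\sin m\vartheta}{\sin\vartheta}. \tag{16}
$$
The $m$-th term is bounded by $C^m|\Delta_m|$. Applying this bound to the pair $(\delta_0,\mu_\ell)$ shows that $y_\ell=\sqrt s\,y_*+O(\tau)$. The defining equation also gives $y_\ell=2\sqrt s\cos\vartheta+O(\tau)$. Hence
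$$
\frac{\sin4\vartheta}{\sin\vartheta}=(2\cos\vartheta)^3-2(2\cos\vartheta)=y_*^3-2y_*+O(\tau).
$$
Substituting this into (16) and integrating over $\ell$ proves the lemma. ∎
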